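# Shor's R-algorithm and the Power Method

Claude

*Autonomous unpublished manuscript*

**Key words:** Shor's r-algorithm, space dilation, power method, condition number, linear convergence.

**AMS Subject Classification:** 90C30, 65K05

**Abstract**

Burke, Lewis and Overton showed that when Shor's r-algorithm, with exact line search and parameter $\gamma=1/2$, is applied to a strictly convex quadratic in two variables, the condition number of the transformed Hessian falls over every pair of steps. Linear convergence follows. We replace their computation by a short geometric argument, valid for all $\gamma\in(0,1)$: each dilation direction arises from the normal to the previous one by two steps of the power method. A separate argument shows that on strictly convex quadratics in $n$ variables, again with exact line search and $\gamma\in(0,1)$, the function values converge R-linearly, with rate at most $(1-\gamma)^{2/n}$.

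## 1 Introduction

The r-algorithm [Sho85, Section 3.6] alternates a steepest descent step with a rescaling of space along the latest change in the gradient. A parameter $\gamma$ sets the strength of the rescaling. Intended for nonsmooth problems, the method has proved hard to analyze; see [GL18] for a discussion. Its speed on quadratics was studied by Burke, Lewis and Overton [BLO08], whose May 2007 preprint we follow for numbering and comparisons. Their main result, Theorem 2.6, says that for two variables and $\gamma=1/2$, two consecutive steps always improve the conditioning of the transformed problem. Their proof, the only one we know, first reduces the claim to an inequality for the trace. It then brings the data to a normal form, expands a difference of matrix expressions in coordinates, and factors the resulting polynomial.

We keep the reduction to the trace, which is theirs, and remove the calculation. Our observation is that the trace inequality is a familiar fact in disguise: the power method increases the Rayleigh quotient. The value of $\gamma$ plays no part, so Theorem 2.2 below covers every $\gamma\in(0,1)$. We then give an independent argument, Theorem 2.3, for quadratics in any dimension. It establishes, in the R-linear sense, the conditioning-independent convergence rate conjectured in [BLO08].

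## 2 The r-algorithm on quadratics

Two assumptions are in force throughout.

**Strictly convex quadratic:** after a translation, $f(x)=\frac12x^TAx$ on $\mathbf R^n$, with $A$ symmetric and positive definite.

**Exact line search:** each step size $t_k$ minimizes $f$ along the search direction.

Fix $\gamma\in(0,1)$ and put $\beta=1-\gamma$. Norms are Euclidean, $\kappa(\cdot)$ is the ratio of the largest eigenvalue to the smallest, and $a\parallel b$ means that $a$ and $b$ are nonzero multiples of each other. Starting from $x_0$ and $B_0=I$, and for as long as $x_k\ne0$, the algorithm sets

$$
\begin{aligned}
x_{k+1}&=x_k-t_kB_kB_k^TAx_k,\\
r_{k+1}&=B_k^TA(x_k-x_{k+1})\ \text{ normalized},\\
B_{k+1}&=B_kD_{k+1},\qquad\text{where } D_{k+1}=I-\gamma r_{k+1}r_{k+1}^T .
\end{aligned}
$$

(The sign of $r_{k+1}$ is immaterial.) In the variable $B_k^{-1}x$, the Hessian is $A_k=B_k^TAB_k$ and the current gradient is $z_k=B_k^TAx_k$. The line search makes the next gradient in this variable,

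$$z_k'=B_k^TAx_{k+1}=z_k-t_kA_kz_k,$$

orthogonal to $z_k$, so $t_k=\|z_k\|^2/z_k^TA_kz_k$. Moreover $r_{k+1}\parallel A_kz_k$ and $z_{k+1}=D_{k+1}z_k'$. Writing $u_k=z_k/\|z_k\|$ and $v_{k+1}=z_k'/\|z_k\|$, we arrive at the recursion studied in [BLO08].

**Shor matrix iteration** *From a symmetric positive-definite matrix $A_0$ and a unit vector $u_0$, define for $k\ge1$*

$$
\left\{
\begin{aligned}
r_k&=A_{k-1}u_{k-1}\ \text{ normalized}\\
D_k&=I-\gamma r_kr_k^T\\
A_k&=D_kA_{k-1}D_k\\
v_k&=u_{k-1}-\frac{r_k}{r_k^Tu_{k-1}}\\
u_k&=D_kv_k\ \text{ normalized},
\end{aligned}
\right.
$$

*stopping if $v_k=0$.*

Expanding $D_kv_k$ gives the formula for $u_k$ in [BLO08]. Note that $v_k\perp u_{k-1}$, and that $v_k=0$ corresponds to $x_k=0$.

Since $f(x_k)=\frac12z_k^TA_k^{-1}z_k$, and the step lowers $f$ by $\frac12t_k\|z_k\|^2$, we have the usual steepest descent estimate

$$
\frac{f(x_{k+1})}{f(x_k)}=1-\frac1{(u_k^TA_ku_k)(u_k^TA_k^{-1}u_k)}\le\left(\frac{\kappa(A_k)-1}{\kappa(A_k)+1}\right)^2. \tag{1}
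$$

The last step is Kantorovich's inequality [Lue84]: $(u^TMu)(u^TM^{-1}u)\le(\kappa(M)+1)^2/(4\kappa(M))$ for symmetric positive-definite $M$ and unit $u$. (The obvious bound $\kappa(M)$ on this product would also suffice for linear convergence.)

We need two identities, both noted in [BLO08].

**Proposition 2.1** *Each step of the matrix iteration satisfies*

$$\det A_k=\beta^2\det A_{k-1},\qquad \operatorname{tr}A_k=\operatorname{tr}A_{k-1}-(1-\beta^2)\,r_k^TA_{k-1}r_k .$$

**Proof** Use $\det D_k=\beta$ and $D_k^2=I-(1-\beta^2)r_kr_k^T$. □

We can now prove the main result. The case $\gamma=1/2$ is [BLO08, Theorem 2.6].

**Theorem 2.2** *Let $n=2$ and $0<\gamma<1$. Whenever the Shor matrix iteration produces $A_{k+1}$, with $k\ge1$, we have*

$$\kappa(A_{k+1})<\kappa(A_{k-1}).$$

*Hence, on a strictly convex quadratic in two variables, the r-algorithm with exact line search either reaches the minimizer in finitely many steps or converges linearly: with $K=\max\{\kappa(A_0),\kappa(A_1)\}$,*

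$$f(x_{k+1})\le\Big(\frac{K-1}{K+1}\Big)^2f(x_k)\quad\text{for all }k .$$

**Proof** Let $p$ be a unit vector orthogonal to $r_k$, so that $D_kp=p$. Since $r_k\parallel A_{k-1}u_{k-1}$, the vector $A_{k-1}p$ is orthogonal to $u_{k-1}$. So is $v_k$, which is nonzero because the iteration has not stopped. We are in the plane, so $v_k\parallel A_{k-1}p$. Applying $D_k$, and then $A_k$, gives

$$u_k\parallel D_kA_{k-1}p=A_kp,\qquad r_{k+1}\parallel A_k^2\,p. \tag{2}$$

The vector $p$ is not an eigenvector of $A_k$. Otherwise (2) would give $v_k\parallel D_k^{-1}p=p$, making $v_k$ orthogonal to both $r_k$ and $u_{k-1}$, and hence to itself.

Thus $A_k$ has eigenvalues $\lambda_1>\lambda_2>0$, and $p$ has nonzero coordinates $p_1,p_2$ in an orthonormal eigenbasis. The number $p^TA_kp$ is the average of $\lambda_1$ and $\lambda_2$ with weights in the ratio $p_1^2:p_2^2$. By (2), $r_{k+1}^TA_kr_{k+1}$ is their average with weights in the ratio $\lambda_1^4p_1^2:\lambda_2^4p_2^2$, which favours $\lambda_1$ strictly more. Therefore

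$$r_{k+1}^TA_kr_{k+1}>p^TA_kp=p^TA_{k-1}p. \tag{3}$$

As $\{r_k,p\}$ is an orthonormal basis, Proposition 2.1 and (3) yield

$$\operatorname{tr}A_{k+1}<\operatorname{tr}A_{k-1}-(1-\beta^2)\big(r_k^TA_{k-1}r_k+p^TA_{k-1}p\big)=\beta^2\operatorname{tr}A_{k-1},$$

whereas $\sqrt{\det A_{k+1}}=\beta^2\sqrt{\det A_{k-1}}$. So the ratio $\operatorname{tr}/\sqrt{\det}$ is smaller for $A_{k+1}$ than for $A_{k-1}$. For 2-by-2 positive-definite matrices this ratio equals $\kappa^{1/2}+\kappa^{-1/2}$, which increases with $\kappa\ge1$. This proves the first claim. It follows that $\kappa(A_k)\le K$ for all $k$, and (1) gives the second. □

Relation (2) also explains the calculation in [BLO08]. In the coordinates used there, the vector $v$ is a multiple of the second column of the matrix $G$, and the polynomial shown to be positive is a positive multiple of the difference between the two sides of (3).

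The plane was needed to conclude that $v_k\parallel A_{k-1}p$. In higher dimensions we can still bound the function values, without estimating $\kappa(A_k)$ at all. The argument combines two classical devices: measuring the distance to the minimizer in the transformed space, as Shor does for his subgradient method with space dilation [Sho85, Chapter 3], and comparing a trace with a determinant, as Powell does for the BFGS method [Pow76].

**Theorem 2.3** *Let $0<\gamma<1$ and $\delta=(1-\gamma)^{-2}-1$. On a strictly convex quadratic $f(x)=\frac12x^TAx$ in $n$ variables, every iterate of the r-algorithm with exact line search satisfies*

$$f(x_k)\le\Big(1+\frac{\delta}{2n}\Big)\,\kappa(A)\,(1-\gamma)^{2k/n}f(x_0).$$

**Proof** Write $f_k=f(x_k)$ and $y_k=B_k^{-1}x_k$. Suppose $x_k\neq0$, and let $y'=B_k^{-1}x_{k+1}=y_k-t_kz_k$. Then $A_ky_k=z_k$ and $A_ky'=z_k'$, so

$$(A_kz_k)^Ty'=z_k^Tz_k'=0 .$$

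This has two consequences. First, $y'\perp r_{k+1}$, so $y_{k+1}=D_{k+1}^{-1}y'=y'$. Second, $z_k^Ty'=(z_k'+t_kA_kz_k)^Ty'=2f_{k+1}$. Since also $z_k^Ty_k=2f_k$, we obtain

$$\|y_k\|^2-\|y_{k+1}\|^2=t_kz_k^T(y_k+y')=2t_k(f_k+f_{k+1})\ge4t_kf_{k+1}. \tag{4}$$

Next, $D_{k+1}^{-2}=I+\delta r_{k+1}r_{k+1}^T$, so by the Cauchy–Schwarz inequality

$$\operatorname{tr}A_{k+1}^{-1}-\operatorname{tr}A_k^{-1}=\delta\,\frac{z_k^TA_kz_k}{\|A_kz_k\|^2}\le\delta\,\frac{\|z_k\|^2}{z_k^TA_kz_k}=\delta t_k. \tag{5}$$

Together with $f_{k+1}\le f_k$, inequalities (4) and (5) show that

$$\Phi_k=f_k\operatorname{tr}A_k^{-1}+\frac\delta4\|y_k\|^2$$

is nonincreasing. Let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme eigenvalues of $A$. Then $\Phi_0\le(n+\delta/2)f_0/\lambda_{\min}$. On the other hand, the arithmetic-geometric mean inequality and Proposition 2.1 give

$$\Phi_k\ge nf_k(\det A_k)^{-1/n}\ge nf_k\,\beta^{-2k/n}/\lambda_{\max}.$$

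The result follows from $\Phi_k\le\Phi_0$. □

## 3 Concluding Remarks

The two theorems give different information. Theorem 2.2 controls the conditioning, and hence the progress made at each step, but only in the plane. Theorem 2.3 holds in every dimension, with a rate independent of $A$, but it bounds neither the individual ratios $f(x_{k+1})/f(x_k)$ nor the numbers $\kappa(A_k)$.

For $n\ge3$, a bound on $\kappa(A_k)$, as proposed in [BLO08, Conjecture 2.2], needs some restriction on the starting data. Take $A_0=\operatorname{diag}(1,2,1)$ and $u_0=(1,1,0)^T/\sqrt2$, so that the iteration takes place in the plane of the first two coordinates. It stops only if some $u_k$ is an eigenvector of $A_k$. This fails for $k=0$, and then for each later $k$ by (2), since $p$ is not an eigenvector of $A_k$. The determinant of the leading 2-by-2 block therefore tends to zero while the third eigenvalue stays at one, so $\kappa(A_k)\to\infty$. We leave open whether the condition numbers stay bounded for generic starting data.
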